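# Tight Sample and Round Complexity for Adaptive Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In matrix sensing, an unknown $d\times d$ matrix of rank $k$ is accessed through linear measurements. Deng, Li and Song [DLS23] proposed that the cost of rank-1 sensing should scale as $d+k^2$. We determine when such an additive bound is possible, by giving matching upper and lower bounds for sensing the leading singular vectors.

- A top singular pair costs $\Theta(dk)$ measurements in one round, $\Theta(d+k^2)$ in any constant number $r\ge2$ of adaptive rounds, and $\Theta(d+k\log k)$ with unlimited adaptivity.
- For arbitrary matrices, the top $p$ singular pairs cost $\Theta(dp\log(d/p)/\sqrt\epsilon)$ adaptive measurements at accuracy $\epsilon$, provided $d/p\ge\mathrm{poly}(1/\epsilon)$.
- With $d^{2-\alpha}$ measurements, we find the optimal number of rounds, including its leading constant.

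The algorithms use only rank-1 measurements, and the lower bounds allow arbitrary linear ones. Thus block Krylov iteration, previously known to be optimal among matrix-vector algorithms, is optimal among all adaptive sensing algorithms. We obtain the same conclusion for spectral low-rank approximation, spectral norm estimation and positive definite linear systems.

## 1 Introduction

Matrix sensing asks us to learn a matrix $W\in\mathbb R^{d\times d}$ of rank at most $k$ from measurements
$$b_t=\mathrm{tr}[A_t^\top W],\qquad t=1,\dots,m.$$
A measurement is *rank-1* if $A_t=x_ty_t^\top$. Zhong, Jain and Dhillon [ZJD15] analyzed alternating minimization with Gaussian rank-1 measurements. Deng, Li and Song [DLS23] proposed replacing the factor $dk^2$ in its sample complexity by $d+k^2$.

A rank-$k$ matrix has $k(2d-k)$ parameters, so in general $d+k^2$ measurements can reveal only part of it. The natural part to ask for is its leading singular vectors. This raises two questions. Can they be sensed at additive cost? And how much does it help to choose measurements after seeing earlier answers?

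Krylov methods are adaptive sensing algorithms, since a matrix-vector product consists of $d$ rank-1 measurements. A general sensing algorithm has much more freedom. It can change direction after every scalar answer, and it can use measurements of any rank. We determine what this freedom is worth.

### 1.1 Our Result

Write $\|W\|_{(p)}=\sigma_1(W)+\dots+\sigma_p(W)$. A *contraction* is a matrix of spectral norm at most 1.

**Definition 1.1 (Top-$p$ sensing).** The task is to output contractions $X,Y\in\mathbb R^{d\times p}$ with
$$\mathrm{tr}[X^\top WY]\ge(1-\epsilon)\|W\|_{(p)}.$$
An $r$-round algorithm submits $r$ batches of measurements. Each batch may depend on internal randomness and on the exact answers to earlier batches. Let $m_r(d,k,p,\epsilon)$ be the least total number of measurements that achieves success probability $2/3$ on every $W$ of rank at most $k$. We allow $r=\infty$, and computation is free.

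For $p=1$ the task is to find unit vectors with $x^\top Wy\ge(1-\epsilon)\|W\|$. Every upper bound below uses rank-1 measurements only.

**Theorem 1.2 (Rank-$k$ matrices).** *Fix $\epsilon\in(0,1/400]$. There are $c,C>0$, depending only on $\epsilon$, such that the following hold for all $1\le p\le k\le d$.*

- *Part 1. $c\,dk\le m_1\le2dk$.*
- *Part 2. For $2\le r\le\infty$,*
$$c\Big(dp+kp\log\frac kp+k^2e^{-Cr}\Big)\le m_r\le C\Big(dp+kp\log\frac kp+k^2e^{-cr}\Big).$$

The next theorem is our main result. It has no rank assumption, and its constants are absolute.

**Theorem 1.3 (Krylov iteration is an optimal sensing algorithm).** *There is a constant $C_0$ such that, for $\epsilon\in(0,1/400]$ and $d/p\ge\epsilon^{-C_0}$, the following hold with unlimited adaptivity and success probability $2/3$.*

- *Part 1. $m_\infty(d,d,p,\epsilon)=\Theta(dp\log(d/p)/\sqrt\epsilon)$.*
- *Part 2. Finding an orthonormal $X\in\mathbb R^{d\times p}$ with $\|W-XX^\top W\|\le(1+\epsilon)\sigma_{p+1}(W)$ takes $\Omega(dp\log(d/p)/\sqrt\epsilon)$ measurements.*
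- *Part 3. Estimating $\|W\|$ within a factor $1\pm\epsilon$ takes $\Theta(d\log d/\sqrt\epsilon)$ measurements.*

Part 2 is tight for $p\le d^{0.99}$, because $O(p\log d/\sqrt\epsilon)$ matrix-vector products suffice [MM15].

**Theorem 1.4 (Sharp round complexity).** *Fix $\epsilon,\alpha\in(0,1)$. As $d\to\infty$, the least $r$ with $m_r(d,d,1,\epsilon)\le d^{2-\alpha}$ is*
$$(1+o(1))\,\frac{\alpha\log d}{2\operatorname{arccosh}(1/(1-\epsilon))}.$$

**Corollary 1.5 (Linear systems).** *There is a constant $C_0$ such that the following holds for $\kappa\ge C_0$, $d\ge\kappa^{C_0}$ and $\epsilon\in[1/d,1/2]$. Let $B\in\mathbb R^{d\times d}$ be an unknown positive definite matrix with condition number at most $\kappa$, and let $z$ be given. Finding $x$ with $\|Bx-z\|_2\le\epsilon\|z\|_2$, with probability $2/3$, takes $\Theta(d\sqrt\kappa\log(1/\epsilon))$ adaptive measurements of $B$.*

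Theorem 1.2 shows that the bound $d+k^2$ needs a second round. It also corrects Section 5 of [DLS23], which asserts that $\widetilde O(\epsilon^{-2}(d+k^2))$ non-adaptive measurements give $W_0$ with $\|W_0-W\|\le\epsilon\|W\|$. The top singular pair of such a $W_0$ would solve our task at accuracy $2\epsilon$. For small constant $\epsilon$ and $k=\sqrt d$, this contradicts Part 1. The proof there identifies a Gaussian vector in $\mathbb R^d$ with its projection onto the column space of $W$. We use no result of that paper.

We do not determine the dependence on $\epsilon$ when $k\ll d$, or when $d/p<\epsilon^{-C_0}$.

### 1.2 Related Work

**Rank-1 Matrix Sensing.** Nuclear norm minimization recovers $W$ from $O(dk)$ Gaussian rank-1 measurements [CZ15]. Alternating minimization is analyzed under restricted isometry in [JNS13], and with rank-1 measurements in [ZJD15, CLP22]. All of these measurements are non-adaptive.

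**Adaptive Linear Measurements.** In one round, estimating the spectral norm takes $\Omega(d^2)$ measurements [LW16]. The closest work to ours is by Kacham and Woodruff [KW23]. For recovering a low-rank matrix planted in Gaussian noise with $m$ measurements per round, they prove a lower bound of $\Omega(\log(d^2/m)/\log\log d)$ rounds. Theorem 1.4 removes the $\log\log d$ and identifies the constant.

Adaptive rank-1 measurements are also studied as vector-matrix-vector queries [RWZ20, NSW22]. Even for these, at fixed $\epsilon$ and with unlimited adaptivity, we know of no earlier lower bound for the tasks in Theorem 1.3 that grows faster than $dp$.

**Matrix-Vector Lower Bounds.** Simchowitz, El Alaoui and Recht [SAR18] prove that PCA needs $\Omega(p\log d/\sqrt{\mathrm{gap}})$ products. We borrow from them the use of a spiked matrix near its phase transition [BBP05], and of a determinant to track many directions. Lower bounds for low-rank approximation appear in [BN23, ZWZ+26]. Lower bounds for linear systems appear in [Nem92, BHSW20], the latter by a reduction from eigenvalue estimation.

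A matrix-vector lower bound does not yield a sensing lower bound $d$ times as large. For example, when $k=\sqrt d$, a top singular pair needs $\Omega(\log d)$ products but only $O(d)$ measurements.

**Sketching and Krylov Methods.** Our upper bounds combine known ideas. They use block Krylov iteration [MM15], and the scheme of solving a two-sided sketch and lifting the answer in a second pass [BWZ16]. The lower bounds are the main contribution.

**Roadmap.** Section 2 explains the ideas, and Section 3 collects tools. Section 4 states four main lemmas and derives all lower bounds from them. Sections 5, 6 and 7 prove those lemmas. Section 8 gives the algorithms.

## 2 Technique Overview

### 2.1 Oracle Regression Implies the Round Bound

The hard instance is $W=G+\frac{\lambda}{\sqrt n}UV^\top$, with $G\in\mathbb R^{n\times n}$ and $U,V\in\mathbb R^{n\times p}$ all Gaussian. The joint posterior of $(U,V)$ is complicated. However, once $V$ is fixed, estimating $U$ is linear regression. This is the observation behind alternating minimization, and we use it to prove a lower bound.

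We follow two oracles who watch the measurements. One knows $V$ and computes the posterior mean $\widehat U$. The other knows $U$ and computes $\widehat V$. Both posteriors are Gaussian with covariance at most $I$.

A measurement $A$ helps the first oracle in proportion to $\|AV\|_F^2$. The algorithm can make this large only to the extent that it knows $V$, and it knows no more than the second oracle. This gives a recursion in which one round multiplies the squared size of the estimates by at most $\lambda^2$, up to an additive term. The same rate appears in the linearized state evolution of first-order methods [CMW20].

### 2.2 Unused Signal Implies the Sample Bound

With unlimited adaptivity each measurement is its own round, so we need more. For $\lambda=1+\eta$, we show that one measurement produces growth of only $1+O(\eta/n)$.

Orthonormal measurements satisfy $\sum_tA_t^\top A_t\preceq nI$, so each direction of an estimate can be used up. We subtract the used part and call the remainder $D_t$. Two inequalities then close a loop. The accumulated signal is at most four times the signal extracted from the remainders. In turn, the squared remainder is at most an $O(\eta)$ fraction of the accumulated signal.

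For $p>1$ these are matrix inequalities with martingale errors. A maximal inequality bounds the errors at all times on a large subspace. On that subspace, a log-determinant grows by $O(\eta/n)$ per measurement, while success requires it to reach $\Omega(p\log(n/p))$.

### 2.3 Sketching Implies the Additive Bound

A rank-1 measurement of $S_1^\top WS_2$ is a rank-1 measurement of $W$. We can therefore solve the problem on a sketch of side $O(k)$, and lift the answer with $2dp$ further measurements.

## 3 Preliminary

Section 3.1 fixes notation. Sections 3.2 and 3.3 list standard facts, and Section 3.4 gives the maximal inequality.

### 3.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\mathrm{tr}[A^\top B]$. We also set
$$\mathrm{Sym}(M)=\tfrac12(M+M^\top),\quad |M|=(M^\top M)^{1/2},\quad \mathrm{pol}(M)=M|M|^\dagger,\quad \mathcal D(W)=\begin{bmatrix}0&W\\W^\top&0\end{bmatrix}.$$
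A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 3.2 Randomness Facts

**Fact 3.1 ([DS01]).** Let $G$ be an $a\times p$ Gaussian matrix with $a\ge p$. Each of the bounds $\sigma_1(G)\le\sqrt a+\sqrt p+t$ and $\sigma_p(G)\ge\sqrt a-\sqrt p-t$ fails with probability at most $e^{-t^2/2}$.

**Fact 3.2 (Innovation and Girsanov theorems, [LS01, Chapter 7]).** Let $dy_t=z_t\,dt+d\xi_t$ on $[0,m]$, where $\xi$ is a Brownian motion in some filtration, $z$ is adapted to it, and $\mathbb E\int_0^mz_t^2\,dt<\infty$. Let $\mathcal Y_t$ be the filtration of $y$, and let $\tau\le m$ be a stopping time defined from the path $y$. On $\mathcal Y_\tau$, the KL divergence of the law of $y$ from Wiener measure is
$$\frac12\,\mathbb E\int_0^\tau\big(\mathbb E[z_t\mid\mathcal Y_t]\big)^2dt.$$

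### 3.3 Algebra Facts

**Fact 3.3.** We have the following.

- If $X,Y$ have $p$ columns, then $|\mathrm{tr}[X^\top WY]|\le\|X\|\,\|Y\|\,\|W\|_{(p)}$.
- $\sigma_i(A+B)\le\|A\|+\sigma_i(B)$.
- For $P\succ0$ and $\Delta\succeq0$, $\log\det(P+\Delta)\le\log\det P+\mathrm{tr}[P^{-1}\Delta]$.
- The Chebyshev polynomial $T_{2j}$ is even and bounded by 1 on $[-1,1]$. For $x\ge1$ it equals $\cosh(2j\operatorname{arccosh}x)$.

### 3.4 Matrix Martingales

**Lemma 3.4 (Cuculescu [Cuc71]).** *Let $\Phi$ be an integrable symmetric $p\times p$ random matrix, and let $\Phi_t=\mathbb E[\Phi\mid\mathcal G_t]$ for a filtration $\mathcal G_0,\dots,\mathcal G_m$. For each $\theta>0$ there is a random subspace of expected codimension at most $\mathbb E\|\Phi\|_*/\theta$ on which $h^\top\Phi_th\le\theta\|h\|_2^2$ for all $t$.*

*Proof.* Put $\Pi_{-1}=I$. Let $R_t$ be the spectral projector of $\Pi_{t-1}\Phi_t\Pi_{t-1}$ for $(\theta,\infty)$, and put $\Pi_t=\Pi_{t-1}-R_t$. The stated bound holds on the range of $\Pi_m$. Since $R_t$ is $\mathcal G_t$-measurable and $\sum_tR_t$ is a projector,
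$$\theta\,\mathbb E\sum_t\mathrm{tr}[R_t]\le\sum_t\mathbb E\,\mathrm{tr}[R_t\Phi_t]=\sum_t\mathbb E\,\mathrm{tr}[R_t\Phi]\le\mathbb E\|\Phi\|_*.\qquad\square$$

## 4 Analysis

Section 4.1 defines the hard instance, and Section 4.2 states the main lemmas. Section 4.3 specializes them near the phase transition. Sections 4.4 and 4.5 prove the lower bounds.

### 4.1 Definitions

**Definition 4.1 (Spiked instance).** Let $G\in\mathbb R^{n_1\times n_2}$, $U\in\mathbb R^{n_1\times p}$ and $V\in\mathbb R^{n_2\times p}$ be independent Gaussian matrices, and let
$$W=G+\beta UV^\top.$$
The *square instance* has $n_1=n_2=n$ and $\beta=\lambda/\sqrt n$, with $\lambda>1$.

We may pad an instance with zeros to size $d\times d$. Measurements and outputs are then restricted to the nonzero block, and contractions remain contractions.

Gram–Schmidt orthogonalization changes neither the information nor the rounds. After dropping redundant measurements and adding unused ones, we may assume that there are exactly $m\le n_1n_2$ measurements, and that they are orthonormal.

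Let $\mathcal F_t$ be generated by the algorithm's random seed and $b_1,\dots,b_t$. Then $A_t$ is $\mathcal F_{t-1}$-measurable. By induction, given $(U,V,\mathcal F_t)$, the component of $G$ orthogonal to $A_1,\dots,A_t$ is standard Gaussian in that complement. Hence
$$b_t=\beta\langle A_tV,U\rangle+g_t,\tag{1}$$
where $g_t\sim\mathcal N(0,1)$ is independent of $(U,V,\mathcal F_{t-1})$.

### 4.2 Main Lemmas

**Lemma 4.2 (Spectrum).** *In the square instance, let $\delta\in(0,1)$ and an integer $\ell\ge1$ satisfy $\lambda^{1-2\ell}\le\delta$ and $n\ge C\ell p/\delta^2$. With probability at least $0.99$,*
$$\|G\|\le(2+\delta)\sqrt n,\qquad\|U\|,\|V\|\le2\sqrt n,\qquad\sigma_p(W)\ge(1-\delta)(\lambda+\lambda^{-1}-\delta)\sqrt n.$$

In the next two lemmas, $X\in\mathbb R^{n_1\times p}$ is a contraction output after $m$ measurements.

**Lemma 4.3 (Few rounds).**

- *Part 1. After one round, $\mathbb E\|X^\top U\|_F^2\le p^2+\beta^2pm$.*
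- *Part 2. After $r$ rounds on the square instance, $\mathbb E\|X^\top U\|_F^2\le p^2+\frac{pm}n\sum_{j=1}^r\lambda^{2j}$.*

**Lemma 4.4 (Few measurements).** *Consider the square instance with $\lambda=1+\eta$ and $\eta\in(0,1]$. Suppose $m':=m+np\le\eta^2n^2$. With probability at least $0.96$,*
$$\sigma_{\lceil p/2\rceil}(X^\top U)^2\le\frac{7200\sqrt{m'}}{\eta}\exp\Big(\frac{224\,\eta m'}{np}\Big).$$

**Lemma 4.5 (Testing).** *Consider the square instance with $p=1$, $\lambda=1+\eta$ and $\eta\in(0,1]$. The total variation distance between the transcripts of an $m$-measurement algorithm on $W$ and on $G$ is at most*
$$2n^{-1/4}\sqrt{1+\Lambda},\qquad\text{where }\Lambda=\frac{64m}{\eta^2n}e^{28\eta m/n}.$$

### 4.3 The Near-Critical Instance

Call the square instance *near-critical* if $\lambda=1+\eta$, $\eta\in(0,1]$ and $n/p\ge C_1\eta^{-24}$, for a sufficiently large constant $C_1$.

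Apply Lemma 4.2 with $\delta=\eta^2/100$ and $\ell=O(\eta^{-2})$, and use $\lambda+\lambda^{-1}\ge2+\eta^2/2$. With probability at least $0.99$,
$$\sigma_{p+1}(W)\le\|G\|\le\Big(2+\frac{\eta^2}{100}\Big)\sqrt n,\quad\sigma_p(W)\ge\Big(2+\frac{\eta^2}3\Big)\sqrt n,\quad\|W\|\le11\sqrt n,\quad\beta\|V\|\le4.\tag{2}$$
Call a contraction $X\in\mathbb R^{n\times p}$ *good* if $\sigma_{\lceil p/2\rceil}(X^\top W)\ge(2+\eta^2/4)\sqrt n$.

**Lemma 4.6.** *Consider an algorithm that makes $m$ measurements of a near-critical instance.*

- *Part 1. If its output is good with probability at least $1/2$, then $m\ge np\log(n/p)/(1792\eta)$.*
- *Part 2. If in addition it uses $r$ rounds, then $m\ge\eta^5n^2e^{-2\eta r}/8000$.*
- *Part 3. If $p=1$ and its transcripts on $W$ and $G$ are at total variation distance more than $0.1$, then $m\ge n\log n/(224\eta)$.*

*Proof.* Under Eq. (2), we have $\sigma_i(X^\top W)\le\|G\|+4\sigma_i(X^\top U)$. So in Parts 1 and 2, with probability at least $0.49$,
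$$\sigma_{\lceil p/2\rceil}(X^\top U)\ge\eta^2\sqrt n/20.\tag{3}$$

**Proof of Part 1.** Let $L=\log(n/p)$, and suppose the bound fails. Then $m'\le2npL/\eta\le\eta^2n^2$. Eq. (3) and Lemma 4.4 hold together with positive probability, so
$$\frac{\eta^4n}{400}\le\frac{7200}\eta\sqrt{\frac{2npL}\eta}\;e^{224}\Big(\frac np\Big)^{1/8}.$$
Since $\sqrt L\le2(n/p)^{1/8}$, this gives $n/p\le C\eta^{-22}$. That contradicts the choice of $C_1$.

**Proof of Part 2.** Eq. (3) gives $\mathbb E\|X^\top U\|_F^2\ge p\eta^4n/2000$, and $p^2$ is at most half of this. Now use Lemma 4.3 and $\sum_{j\le r}\lambda^{2j}\le2e^{2\eta r}/\eta$.

**Proof of Part 3.** If the bound fails, then $\Lambda\le\eta^{-3}n^{1/8}\log n\le n^{1/4}\log n$. Since $n\ge C_1$, Lemma 4.5 bounds the distance by $0.1$. $\square$

### 4.4 Main Results

**Lower bounds in Theorem 1.3.** Take $n=d$ and $\eta=20\sqrt\epsilon$. The instance is near-critical when $C_0$ is large.

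*Part 1.* Suppose the algorithm succeeds and Eq. (2) holds. The numbers $\sigma_i(W)-\sigma_i(X^\top WY)$, for $i\le p$, are nonnegative and sum to at most $\epsilon p\|W\|$. More than $p/2$ of them are at least $\sigma_p(W)-\sigma_{\lceil p/2\rceil}(X^\top WY)$. Therefore
$$\sigma_{\lceil p/2\rceil}(X^\top W)\ge\sigma_p(W)-2\epsilon\|W\|\ge(2+\eta^2/4)\sqrt n.$$
So $X$ is good, and Lemma 4.6 applies.

*Part 2.* Suppose again that the algorithm succeeds and Eq. (2) holds. Let $\mathcal U$ be the span of the top $p$ left singular vectors of $W$. A unit vector $w\in\mathcal U$ equals $Wz$ for some $\|z\|_2\le1/\sigma_p(W)$. Hence
$$\|(I-XX^\top)w\|_2\le(1+\epsilon)\,\sigma_{p+1}(W)/\sigma_p(W)\le1-\eta^2/8.$$
The spaces $\mathcal U$ and $\mathrm{span}(X)$ have equal dimension. So every vector of $\mathrm{span}(X)$ makes an angle with $\mathcal U$ whose tangent is at most $\sqrt8/\eta$.

Put $\mu=(2+\eta^2/100)\sqrt n$, so that $\sigma_{p+1}(W)\le\mu\le\sigma_p(W)/(1+\eta^2/8)$. Let $X'$ be an orthonormal basis for the columns of $T_{2j}((WW^\top)^{1/2}/\mu)X$, with $j=\lceil C\eta^{-1}\log(2/\eta)\rceil$. By Fact 3.3, the tangents for $X'$ are at most $\eta/10$. Thus $\sigma_p(X'^\top W)\ge(1-\eta^2/200)\sigma_p(W)$, and $X'$ is good.

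Computing $X'$ costs $2jnp$ further measurements. For large $C_0$ this is less than half of the bound in Lemma 4.6, Part 1. The claim follows.

*Part 3.* Take $p=1$. By Eq. (2), comparing the estimate with $(2+\eta^2/10)\sqrt n$ distinguishes $W$ from $G$ with advantage more than $0.3$. Apply Lemma 4.6, Part 3. $\square$

**Lower bounds in Theorem 1.2.** We first show $m_\infty\ge c\,dp$. Let $W=G$ be a $d\times p$ Gaussian matrix. The objective equals $\langle R,G\rangle$, where $R$ is $\mathcal F_m$-measurable and $\|R\|_F^2\le p$. Given $\mathcal F_m$, the matrix $G$ has mean $\sum_tb_tA_t$ and covariance at most $I$. So $\mathbb E\langle R,G\rangle^2\le p(m+1)$.

On the other hand, $\|G\|_*\ge\|G\|_F^2/\|G\|\ge cp\sqrt d$ with probability $0.9$. Hence $m+1\ge c\,dp$. Also $m\ge1$, because no output succeeds for both $W$ and $-W$. This proves $m\ge c\,dp$.

If $k/p<\epsilon^{-C_0}$, every term in the theorem is $O_\epsilon(dp)$, and we are done. So assume $k/p\ge\epsilon^{-C_0}$.

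For Part 2, use the near-critical instance with $n=k$ and $\eta=20\sqrt\epsilon$. We showed above that a successful output is good under Eq. (2). Parts 1 and 2 of Lemma 4.6 give the two remaining terms.

For Part 1, take $n_1=d$, $n_2=k$ and $\beta=100/\sqrt k$. By Fact 3.1, with probability $0.99$ we have $\|G\|\le3\sqrt d$, and all singular values of $U/\sqrt d$ and $V/\sqrt k$ lie in $[0.9,1.1]$. Then $\sigma_p(W)\ge78\sqrt d$, and success implies
$$39p\sqrt d\le\mathrm{tr}[X^\top WY]\le3p\sqrt d+110\sqrt p\,\|X^\top U\|_F.$$
So $\mathbb E\|X^\top U\|_F^2\ge0.06\,pd$. Lemma 4.3 bounds this expectation by $p^2+10^4pm/k$. Since $p\le0.01d$, we get $m\ge c\,dk$. $\square$

**Lower bound in Theorem 1.4.** Fix $\lambda$ with $\log\lambda>\operatorname{arccosh}(1/(1-\epsilon))$, so that $(1-\epsilon)(\lambda+\lambda^{-1})>2$. Apply Lemma 4.2 with $n=d$, $p=1$ and a small fixed $\delta$. On its event, success implies
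$$2\lambda|X^\top U|\ge(1-\epsilon)\|W\|-\|G\|=\Omega(\sqrt d),$$
with constants depending on $\epsilon$ and $\lambda$. Lemma 4.3 then gives $\lambda^{2r}=\Omega(d^2/m)=\Omega(d^\alpha)$. Hence $\liminf r/\log d\ge\alpha/(2\log\lambda)$. Finally, let $\log\lambda$ decrease to $\operatorname{arccosh}(1/(1-\epsilon))$. $\square$

### 4.5 Linear Systems

*Proof of Corollary 1.5.* The minimal residual method gives the upper bound, using $O(\sqrt\kappa\log(1/\epsilon))$ products.

For the lower bound we may assume $d=2n$, adding one diagonal entry 1 if $d$ is odd. Take the near-critical instance with $p=1$ and $\eta=\sqrt{20/\kappa}$, and put $\mu=\mathbb E\|W\|$. The Gaussian Poincaré inequality gives $\mathrm{Var}\|W\|\le1+2\lambda^2\le9$. So $|\,\|W\|-\mu|\le30$ with probability $0.99$. Together with Eq. (2), this gives $\mu\ge(2+0.3\eta^2)\sqrt n$.

Let $B=I-\mathcal D(M)/\mu$, where the input $M$ is $G$ or $W$. A measurement of $B$ costs one measurement of $M$. Each of the following holds with probability at least $0.99$.

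- If $M=G$, the spectrum of $B$ lies in $[2/\kappa,2]$.
- If $M=W$, then $B$ has a unit eigenvector $w$ whose eigenvalue is at most $15/\sqrt n$ in absolute value.

Given a solver that makes $m$ measurements, we build a test. Draw a uniform unit vector $x_0$, and try to find $x_1,x_2$ with
$$\|Bx_i-x_{i-1}\|_2\le\|x_{i-1}\|_2/n,\qquad\|x_i\|_2\le\kappa\|x_{i-1}\|_2.$$
To find $x_i$, repeatedly call the solver on the current residual. Check each correction using $2n$ measurements, and keep it only if it shrinks the residual by a factor $\epsilon$. Stop after $30\ell$ calls in total, where $\ell=\lceil\log n/\log(1/\epsilon)\rceil$. Accept if both vectors have been found.

In the first case, $2\ell$ successful calls suffice, and the norm condition is automatic. By Markov's inequality, the test accepts $G$ with probability at least $0.89$.

In the second case, acceptance implies
$$|\langle w,x_{i-1}\rangle|\le\frac{15}{\sqrt n}|\langle w,x_i\rangle|+\frac{\kappa^{i-1}}n\qquad(i=1,2),$$
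and hence $|\langle w,x_0\rangle|\le C\kappa^2/n$. Since $x_0$ is independent of $w$, this has probability $O(\kappa^2/\sqrt n)\le0.01$.

Lemma 4.6, Part 3, now gives $30\ell(m+2n)\ge n\log n/(224\eta)$. As $\ell=O(\log n/\log(1/\epsilon))$ and $\kappa$ is large, $m=\Omega(n\sqrt\kappa\log(1/\epsilon))$. $\square$

## 5 The Hard Instance Has a Gap

This section proves Lemma 4.2 by the standard band reduction of a spiked Gaussian matrix (see [BV16]).

*Proof of Lemma 4.2.* The bounds on $G$, $U$ and $V$ follow from Fact 3.1. Condition on $V$, and let $O_0\in\mathbb R^{n\times p}$ hold its left singular vectors. The rows of $W$ are independent $\mathcal N(0,I+\beta^2VV^\top)$ vectors. So $WO_0$ is a Gaussian matrix whose $i$-th column is scaled by $(1+\beta^2\sigma_i(V)^2)^{1/2}$. The restriction of $W$ to the complement of $O_0$ is an independent Gaussian matrix.

Place $O_0$ in the second half of $\mathbb R^{2n}$ and run block Lanczos on $\mathcal D(W)$. That is, let $R_j$ be $\mathcal D(W)O_j$ projected away from $O_0,\dots,O_j$, and let $O_{j+1}=\mathrm{pol}(R_j)$. The blocks are orthonormal and alternate between the two halves of $\mathbb R^{2n}$. In these blocks $\mathcal D(W)$ is block tridiagonal, with zero diagonal and off-diagonal blocks $|R_j|$.

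For $j\ge1$, the matrix $R_j$ reads only a part of $W$ that has not yet been exposed. Conditionally, it is a Gaussian matrix with $p$ columns in a space of dimension at least $n-jp$. Apply Fact 3.1 with $t=C\sqrt\ell$ and take a union bound. With probability at least $0.995$,
$$|R_0|\succeq(1-\delta)\sqrt{(1+\lambda^2)n}\,I,\qquad|R_j|\succeq(1-\delta)\sqrt n\,I\quad(1\le j<\ell).$$

Let $J$ be the adjacency matrix of the path on $\{0,\dots,\ell\}$ whose first edge has weight $\sqrt{1+\lambda^2}$ and whose other edges have weight 1. Put $f_0=\lambda/\sqrt{1+\lambda^2}$, and $f_j=\lambda^{1-j}$ for $j\ge1$. Then $Jf=(\lambda+\lambda^{-1})f-\lambda^{-\ell}e_\ell$. Since $\|f\|_2\ge1$,
$$f^\top Jf\ge(\lambda+\lambda^{-1}-\delta)\|f\|_2^2.$$

The vectors $\sum_jf_jO_jh$, for $h\in\mathbb R^p$, form a $p$-dimensional space. On it, the Rayleigh quotient of $\mathcal D(W)$ is at least $(1-\delta)(\lambda+\lambda^{-1}-\delta)\sqrt n$. The Courant–Fischer theorem finishes the proof. $\square$

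## 6 Oracle Regression

Section 6.1 bounds how often a direction can be measured. Section 6.2 introduces the two oracles, and Section 6.3 proves Lemma 4.3.

### 6.1 A Budget for Each Direction

**Claim 6.1.** *We have $\sum_tA_tA_t^\top\preceq n_2I$ and $\sum_tA_t^\top A_t\preceq n_1I$. If the span of the $A_t$ contains every matrix whose columns lie in the range of a projector $\Pi$, then $\sum_tA_tA_t^\top\succeq n_2\Pi$.*

*Proof.* Let $\mathcal P$ be the orthogonal projection onto the span of the $A_t$. Then
$$\sum_t\|A_t^\top w\|_2^2=\sum_{j=1}^{n_2}\|\mathcal P(we_j^\top)\|_F^2.$$
Each term on the right is at most $\|w\|_2^2$. Under the last hypothesis, each is at least $\|\Pi w\|_2^2$. Transposing gives the remaining bound. $\square$

### 6.2 The Two Posteriors

Define
$$\widehat U_t=\mathbb E[U\mid V,\mathcal F_t],\qquad\widehat V_t=\mathbb E[V\mid U,\mathcal F_t].$$
These are martingales in two different filtrations, and both start at zero.

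**Lemma 6.2.** *The following hold at every time $t$, and therefore also at the end of every round.*

- *Part 1. For every $\mathcal F_t$-measurable matrix $B$,*
$$\mathbb E\big[\|B(U-\widehat U_t)\|_F^2\mid V,\mathcal F_t\big]\le p\|B\|_F^2.$$
- *Part 2. We have*
$$\mathbb E\big[(U-\widehat U_t)^\top(U-\widehat U_t)\mid V,\mathcal F_t\big]\succeq n_1I-\beta^2\sum_{s\le t}V^\top A_s^\top A_sV.$$
- *Part 3. $\mathbb E\|\widehat U_t\|_F^2\le\beta^2\,\mathbb E\sum_{s\le t}\|A_sV\|_F^2$.*

*The same statements hold with $(U,n_1,A_s)$ and $(V,n_2,A_s^\top)$ exchanged.*

*Proof.* By Eq. (1), the likelihood of the answers is proportional to
$$\exp\Big(-\frac12\sum_{s\le t}\big(b_s-\beta\langle A_sV,U\rangle\big)^2\Big),$$
and the $A_s$ are determined by the transcript. Let $M$ have rows $\mathrm{vec}(A_sV)^\top$ for $s\le t$. This is the regression matrix of alternating minimization, evaluated at the true factor. Given $(V,\mathcal F_t)$, the vector $\mathrm{vec}(U)$ is Gaussian with covariance $\Sigma=(I+\beta^2M^\top M)^{-1}$. Therefore
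$$I-\beta^2M^\top M\preceq\Sigma\preceq I.$$

The upper bound gives Part 1. For Part 2, evaluate the lower bound at $\mathrm{vec}(e_ih^\top)$ and sum over $i\le n_1$. For Part 3, take the expected trace in Part 2 and use $\mathbb E\|\widehat U_t\|_F^2=n_1p-\mathbb E\|U-\widehat U_t\|_F^2$. $\square$

### 6.3 Bounding the Progress of One Round

*Proof of Lemma 4.3.* Let $t_j$ be the number of measurements in the first $j$ rounds. Put $a_j=\mathbb E\|\widehat U_{t_j}\|_F^2$ and $a_j'=\mathbb E\|\widehat V_{t_j}\|_F^2$. The matrix $S=\sum_{s\le t_j}A_s^\top A_s$ is already determined after round $j-1$. Hence
$$\begin{aligned}a_j&\le\beta^2\,\mathbb E\,\mathrm{tr}[V^\top SV]\\&\le\beta^2\,\mathbb E\big[\mathrm{tr}[\widehat V_{t_{j-1}}^\top S\widehat V_{t_{j-1}}]+p\,\mathrm{tr}[S]\big]\\&\le\beta^2(n_1a_{j-1}'+pm),\end{aligned}$$
where the first step is Lemma 6.2, Part 3, the second step conditions on $(U,\mathcal F_{t_{j-1}})$ and uses Part 1, and the last step uses Claim 6.1. In the same way, $a_j'\le\beta^2(n_2a_{j-1}+pm)$.

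Since $a_0=a_0'=0$, we get $a_1\le\beta^2pm$. In the square case, induction gives $a_r\le\frac{pm}n\sum_{j=1}^r\lambda^{2j}$. Finally, Part 1 with $B=X^\top$ gives $\mathbb E\|X^\top U\|_F^2\le a_r+p^2$. $\square$

## 7 One Growing Step

Throughout this section the instance is square, with $\lambda=1+\eta$ and $\eta\in(0,1]$. Section 7.1 defines the quantities we track. Sections 7.2 and 7.3 prove the two inequalities described in Section 2.2. Sections 7.4 and 7.5 prove Lemmas 4.4 and 4.5.

### 7.1 Definitions of $D,E,F,K,N$

Stack the two factors:
$$Z=\begin{bmatrix}U\\V\end{bmatrix},\qquad\widehat Z_t=\begin{bmatrix}\widehat U_t\\\widehat V_t\end{bmatrix},\qquad H_t=\begin{bmatrix}H_t^U&0\\0&H_t^V\end{bmatrix}=\frac1n\begin{bmatrix}A_tA_t^\top&0\\0&A_t^\top A_t\end{bmatrix}.$$
Then $\|H_t\|\le1/n$ and $\mathrm{tr}[H_t]=2/n$. By Claim 6.1, $\sum_tH_t\preceq I$.

The used part of the estimate and the remainder are
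$$\overline Z_t=\sum_{s\le t}H_s\widehat Z_{s-1},\qquad D_t=\widehat Z_t-\overline Z_t.$$
We track four positive semidefinite $p\times p$ matrices:
$$\begin{aligned}K_t&=\sum_{s\le t}Z^\top H_sZ,&E_t&=\sum_{s\le t}\widehat Z_{s-1}^\top H_s\widehat Z_{s-1},\\F_t&=\sum_{s\le t}D_{s-1}^\top H_sD_{s-1},&N&=\sum_{s\le m}(Z-\widehat Z_{s-1})^\top H_s(Z-\widehat Z_{s-1}).\end{aligned}$$
Each is a sum of contributions from the two blocks, which we mark with superscripts $U$ and $V$. Lemma 6.2, Part 1, and Jensen's inequality give
$$\mathbb E\,\mathrm{tr}[N^V]\le pm/n,\qquad\mathbb E\,\mathrm{tr}[E_m^V]\le\mathbb E\,\mathrm{tr}[K_m^V]\le np,\tag{4}$$
and likewise for $U$. Writing $Z=\widehat Z_{s-1}+(Z-\widehat Z_{s-1})$, we also have, for every $\gamma>0$,
$$K_t\preceq(1+\gamma)E_t+(1+1/\gamma)N.\tag{5}$$

### 7.2 Upper Bound on $E_t$

**Lemma 7.1.** *For every $t$, we have $\overline Z_t^\top\overline Z_t\preceq E_t\preceq4F_t$.*

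*Proof.* Fix $h\in\mathbb R^p$. Write $z_s=\widehat Z_sh$, $\bar z_s=\overline Z_sh$ and $e=h^\top E_th$. For any unit vector $w$, Cauchy–Schwarz and $\sum_sH_s\preceq I$ give
$$\langle w,\bar z_t\rangle=\sum_{s\le t}\langle H_s^{1/2}w,H_s^{1/2}z_{s-1}\rangle\le\sqrt e.$$
This proves the first inequality.

Next, $\bar z_s=\bar z_{s-1}+H_sz_{s-1}$, so $\|\bar z_s\|_2^2-\|\bar z_{s-1}\|_2^2\ge2\langle\bar z_{s-1},H_sz_{s-1}\rangle$. Summing over $s$,
$$\sum_{s\le t}\langle\bar z_{s-1},H_sz_{s-1}\rangle\le\|\bar z_t\|_2^2/2\le e/2.$$
Therefore
$$e/2\le\sum_{s\le t}\langle z_{s-1}-\bar z_{s-1},H_sz_{s-1}\rangle\le\sqrt{h^\top F_th}\cdot\sqrt e,$$
where the last step is Cauchy–Schwarz. This proves the second inequality. $\square$

Combining the lemma with Eq. (5) at $\gamma=1$ gives $K_m\preceq8F_m+2N$. We use this in the form
$$\eta K_m\preceq28\eta F_m+8N/\eta.\tag{6}$$

### 7.3 Upper Bound on $D_t$

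Define
$$\Phi^V=V^\top V-nI-2\,\mathrm{Sym}\sum_{s\le m}\widehat V_{s-1}^\top H_s^V(V-\widehat V_{s-1}),\qquad\Phi_t^V=\mathbb E[\Phi^V\mid U,\mathcal F_t].$$
Define $\Phi^U$ and $\Phi_t^U$ by exchanging $U$ and $V$. All of these have mean zero.

**Lemma 7.2.**

- *Part 1. For every $t$, $\;D_t^\top D_t\preceq28\eta F_t+8N/\eta+\Phi_t^U+\Phi_t^V$.*
- *Part 2. If $m\ge np$, then $\mathbb E\|\Phi^U\|_*$ and $\mathbb E\|\Phi^V\|_*$ are at most $4p\sqrt m$.*

*Proof.* **Proof of Part 1.** Condition on $(U,\mathcal F_t)$. In the sum defining $\Phi^V$, the terms with $s>t$ have mean zero. The terms with $s\le t$ have total mean $\overline V_t^\top\widehat V_t-E_t^V$, where $\overline V_t$ is the lower block of $\overline Z_t$. By Lemma 6.2, Part 2, the conditional mean of $V^\top V-nI$ is at least $\widehat V_t^\top\widehat V_t-\lambda^2K_t^U$. Thus
$$\Phi_t^V\succeq\widehat V_t^\top\widehat V_t-2\,\mathrm{Sym}(\overline V_t^\top\widehat V_t)+2E_t^V-\lambda^2K_t^U.$$
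Add the corresponding inequality for $U$, and write $\Phi_t=\Phi_t^U+\Phi_t^V$. We obtain
$$\begin{aligned}D_t^\top D_t&\preceq\lambda^2K_t-2E_t+\overline Z_t^\top\overline Z_t+\Phi_t\\&\preceq\lambda^2K_t-E_t+\Phi_t\\&\preceq7\eta E_t+8N/\eta+\Phi_t\\&\preceq28\eta F_t+8N/\eta+\Phi_t,\end{aligned}$$
where the first step expands $D_t=\widehat Z_t-\overline Z_t$, and the second and fourth steps use Lemma 7.1. The third step is Eq. (5) at $\gamma=\eta$, together with $\lambda^3-1\le7\eta$ and $\lambda^2(1+1/\eta)\le8/\eta$.

**Proof of Part 2.** We have $\mathbb E\|V^\top V-nI\|_F^2=np(p+1)$, so $\mathbb E\|V^\top V-nI\|_*\le p\sqrt{2np}$. By Cauchy–Schwarz, the sum in $\Phi^V$ has nuclear norm at most $(\mathrm{tr}[E_m^V]\,\mathrm{tr}[N^V])^{1/2}$. By Eq. (4), the mean of this quantity is at most $p\sqrt m$. The total is at most $(\sqrt2+2)p\sqrt m$. $\square$

### 7.4 Upper Bound on the Determinant

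*Proof of Lemma 4.4.* After the algorithm outputs $X$, let it also measure all entries of $X^\top W$. In this proof $m$ denotes the new total $m'$, so $np\le m\le\eta^2n^2$. By Claim 6.1,
$$K_m\succeq U^\top XX^\top U.\tag{7}$$

Apply Lemma 3.4 to $\Phi^U$ and to $\Phi^V$, each in its own filtration, with $\theta=1200\sqrt m$. Intersect the two resulting subspaces with the span of the eigenvectors of $N$ whose eigenvalues are at most $600m/n$. Call the intersection $\mathcal H$.

By Lemma 7.2 and Eq. (4), each of the three subspaces has expected codimension at most $p/300$. So with probability at least $0.96$, the codimension of $\mathcal H$ is at most $p/4$.

Fix such an outcome. The rest of the argument is deterministic, so it does not matter that $\mathcal H$ depends on the whole run. Restrict each $D_t$, and compress each $p\times p$ matrix, to $\mathcal H$. Put
$$\tau=7200\sqrt m,\qquad P_t=\tau I+28\eta F_t.$$
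Since $m\le\eta^2n^2$, we have $8N/\eta\preceq4800\sqrt m\,I$. Lemma 7.2 and Eq. (6) therefore give
$$D_t^\top D_t\preceq P_t\ \text{ for all }t,\qquad\eta K_m\preceq P_m.\tag{8}$$
The first inequality is equivalent to $D_tP_t^{-1}D_t^\top\preceq I$. By Fact 3.3,
$$\log\det P_t-\log\det P_{t-1}\le28\eta\,\mathrm{tr}\big[H_tD_{t-1}P_{t-1}^{-1}D_{t-1}^\top\big]\le28\eta\,\mathrm{tr}[H_t]=\frac{56\eta}n.$$
Summing over $t$ gives $\log\det(P_m/\tau)\le56\eta m/n$.

Let $\sigma=\sigma_{\lceil p/2\rceil}(X^\top U)$. The top $\lceil p/2\rceil$ right singular vectors of $X^\top U$ span a space that meets $\mathcal H$ in dimension at least $p/4$. By Eqs. (7) and (8), at least $p/4$ eigenvalues of $P_m$ are at least $\eta\sigma^2$. All of its eigenvalues are at least $\tau$. Hence
$$\frac p4\log\frac{\eta\sigma^2}\tau\le\frac{56\eta m}n,$$
which is the claimed bound. $\square$

### 7.5 Upper Bound on the Testing Advantage

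*Proof of Lemma 4.5.* Here $p=1$, and we write $u,v$ for $U,V$.

**Step 1: the oracles learn little.** Put $\phi_t=28\eta\,\mathbb EF_t+16m/(\eta n)$. Taking expectations in Lemma 7.2, Part 1, gives $\mathbb E\|D_t\|_2^2\le\phi_t$. Also $F_t-F_{t-1}\le\|D_{t-1}\|_2^2/n$. So $\phi_t\le(1+28\eta/n)\phi_{t-1}$. By Lemma 6.2, Part 3, and Eq. (6),
$$\mathbb E\|\widehat u_m\|_2^2+\mathbb E\|\widehat v_m\|_2^2\le\lambda^2\,\mathbb EK_m\le4\phi_m/\eta\le\Lambda.$$

**Step 2: the posterior mean of the spike is small.** Let $\Gamma_m=\mathbb E[uv^\top\mid\mathcal F_m]$. Let $R=\Gamma_m/\|\Gamma_m\|_F$, with $R=0$ if $\Gamma_m=0$. Then
$$\mathbb E\|\Gamma_m\|_F=\mathbb E[u^\top Rv]=\mathbb E[\widehat u_m^\top Rv]\le\sqrt{\mathbb E\|\widehat u_m\|_2^2}\,\sqrt{1+\mathbb E\|\widehat v_m\|_2^2}\le1+\Lambda,$$
where the second step conditions on $(v,\mathcal F_m)$, and the third step uses Cauchy–Schwarz and Lemma 6.2, Part 1.

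**Step 3: stopping.** Reveal the answers continuously, through
$$dy_t=\beta\,u^\top A_{\lceil t\rceil}v\,dt+d\xi_t,\qquad b_s=y_s-y_{s-1},$$
where $\xi$ is an independent Brownian motion. By Eq. (1), the law of the transcript is unchanged. On input $G$, the path $y$ is a Brownian motion.

Let $\mathcal Y_t$ be generated by the seed and the path up to time $t$, and let $\Gamma_t=\mathbb E[uv^\top\mid\mathcal Y_t]$. By Bayes' formula this martingale is continuous, and at time $m$ it agrees with the matrix in Step 2.

For $\theta>0$, let $\tau$ be the first time at which $\|\Gamma_t\|_F=\theta$, or $m$ if there is none. Doob's inequality gives $\Pr[\tau<m]\le(1+\Lambda)/\theta$ on input $W$. Apply Fact 3.2 for each value of the seed. The KL divergence on $\mathcal Y_\tau$ is
$$\frac{\beta^2}2\,\mathbb E\int_0^\tau\langle A_{\lceil t\rceil},\Gamma_t\rangle^2dt\le\frac{\beta^2}2\,\mathbb E\sum_{s\le m}\langle A_s,\Gamma_\tau\rangle^2\le\frac{\beta^2\theta^2}2.$$
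The first step is Jensen's inequality, since $A_{\lceil t\rceil}$ is $\mathcal Y_t$-measurable and $\Gamma_t=\mathbb E[\Gamma_\tau\mid\mathcal Y_t]$ on $\{t<\tau\}$. The second step uses the orthonormality of the $A_s$.

For any transcript event $\mathcal E$, the event $\mathcal E\cap\{\tau=m\}$ lies in $\mathcal Y_\tau$. By Pinsker's inequality,
$$\Pr_W[\mathcal E]-\Pr_G[\mathcal E]\le\frac{\beta\theta}2+\frac{1+\Lambda}\theta.$$
The best $\theta$ gives $\sqrt{2\beta(1+\Lambda)}$. Since $\beta\le2/\sqrt n$, the lemma follows. $\square$

## 8 Matching Algorithms

Section 8.1 analyzes block Krylov iteration with a wide starting block. Section 8.2 combines it with sketching. Every measurement in this section has rank 1.

### 8.1 Block Krylov Iteration

**Lemma 8.1.** *Let $B\in\mathbb R^{n\times n}$, $j\ge0$ and $C_2p\le q\le n$, for a large constant $C_2$. In $2j+1$ rounds of $nq$ measurements, one can find an orthonormal $Q\in\mathbb R^{n\times p}$ and the product $BQ$ with the following guarantee. With probability at least $0.9$, for all $\rho>1$,*
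$$\|BQ\|_*\ge\frac1\rho\Big(1-\frac{144n}qe^{-4j\operatorname{arccosh}\rho}\Big)\|B\|_{(p)}.$$

*Proof.* Draw a Gaussian $\Omega\in\mathbb R^{n\times q}$, and multiply it alternately by $B$ and $B^\top$. After $2j+1$ rounds we know $B$ on the space $\mathcal K$ spanned by the columns of $(B^\top B)^s\Omega$, for $0\le s\le j$. Let $Q$ hold the top $p$ right singular vectors of $B|_{\mathcal K}$.

Let $R$ hold the top $p$ right singular vectors of $B$. By Fact 3.1, with probability $0.9$ we have $\sigma_p(R^\top\Omega)\ge\sqrt q/2$ and $\|\Omega\|\le3\sqrt n$. Then $\Omega'=\Omega(R^\top\Omega)^\dagger$ satisfies $R^\top\Omega'=I$ and $\|\Omega'\|^2\le36n/q$.

Fix $i\le p$ with $\sigma_i(B)>0$, and put $\mu=\sigma_i(B)/\rho$. For $h$ supported on the first $i$ coordinates, let
$$y=T_{2j}(|B|/\mu)\,\Omega'h\in\mathcal K.$$
Its component on the first $i$ singular vectors shows that $\|y\|_2\ge T_{2j}(\rho)\|h\|_2$. Its component on singular values below $\mu$ has norm at most $\|\Omega'h\|_2$. Therefore
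$$\|By\|_2^2\ge\mu^2\Big(1-\frac{36n}{q\,T_{2j}(\rho)^2}\Big)\|y\|_2^2.$$
These vectors $y$ form an $i$-dimensional subspace of $\mathcal K$, so the inequality bounds $\sigma_i(BQ)$ from below. Sum over $i$, using $T_{2j}(\rho)^2\ge\frac14e^{4j\operatorname{arccosh}\rho}$ and $\sqrt{1-x}\ge1-x$ on $[0,1]$. $\square$

The output $X=\mathrm{pol}(BQ)$, $Y=Q$ has objective value $\|BQ\|_*$. For a target accuracy $\delta\in(0,1)$, choose
$$\rho=\frac1{1-\delta/2},\qquad\gamma=4\operatorname{arccosh}\rho=\Theta(\sqrt\delta),\qquad q=\big\lceil\max\{C_2p,\ 288\,ne^{-\gamma j}/\delta\}\big\rceil.$$
If $q>n$, read all of $B$ in one round instead. In both cases we get $\|BQ\|_*\ge(1-\delta)\|B\|_{(p)}$ from
$$O\big((j+1)(np+\delta^{-1}n^2e^{-\gamma j})\big)\tag{9}$$
measurements. At $j_*=\lceil\gamma^{-1}\log(n/(p\delta))\rceil$, the second term is no larger than the first.

**Upper bounds in Theorem 1.3.** Use Eq. (9) with $B=W$, $\delta=\epsilon$ and $j=j_*$. For Part 3, take $p=1$ and output $\|WQ\|$. $\square$

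**Upper bound in Theorem 1.4.** Fix $1<\rho<1/(1-\epsilon)$, and take $q=\lfloor d^{1-\alpha}/\log^2d\rfloor$. Lemma 8.1 reaches accuracy $\epsilon$ with
$$2j+1=(1+o(1))\frac{\alpha\log d}{2\operatorname{arccosh}\rho}$$
rounds. For large $d$ it uses $(2j+1)dq\le d^{2-\alpha}$ measurements. Let $\rho$ increase to $1/(1-\epsilon)$. $\square$

### 8.2 Sketch, Solve and Lift

**Algorithm 1** (Top-$p$ sensing of a rank-$k$ matrix in $r\ge2$ rounds)

1. Set $\delta=\epsilon/6$ and $n=\lceil Ck/\delta^2\rceil$. Draw $S_1,S_2\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/n)$ entries.
2. Run the method of Eq. (9) on $B=S_1^\top WS_2$ with $j=\min\{j_*,\lfloor r/2\rfloor-1\}$. Obtain $Q$ and $BQ$, and set $P=\mathrm{pol}(BQ)$.
3. In one more round, measure $WS_2Q$ and $W^\top S_1P$. The latter also determines $B^\top P$.
4. Set $X_0=WS_2Q\,|BQ|^\dagger$ and $Y_0=W^\top S_1P\,|B^\top P|^\dagger$.
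5. Return $X=\sqrt{1-\delta}\,X_0$ and $Y=\sqrt{1-\delta}\,Y_0$.

**Upper bounds in Theorem 1.2.** For Part 1, take Gaussian $S_1,S_2$ with $k$ columns, and measure $WS_2$ and $S_1^\top W$. Almost surely $W=WS_2(S_1^\top WS_2)^\dagger S_1^\top W$.

For Part 2, Algorithm 1 uses at most $2j+2\le r$ rounds. Step 3 costs $2dp$ measurements. For fixed $\epsilon$, Eq. (9) bounds the cost of Step 2 by $O(kp\log(2k/p)+k^2e^{-cr})$. It remains to prove correctness.

Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $W$. By Fact 3.1, with probability $0.99$ we have $\|\Pi_iS_iS_i^\top\Pi_i-\Pi_i\|\le\delta$ for $i=1,2$. Then $\|B\|_{(p)}\ge(1-\delta)\|W\|_{(p)}$.

We have $\Pi_1X_0=X_0$ and $S_1^\top X_0=P$. Similarly, $\Pi_2Y_0=Y_0$ and $S_2^\top Y_0=\mathrm{pol}(B^\top P)$. So $\|X_0\|,\|Y_0\|\le(1-\delta)^{-1/2}$, and $X,Y$ are contractions.

Put $X_1=\Pi_1S_1S_1^\top X$ and $Y_1=\Pi_2S_2S_2^\top Y$. These are within $\delta$ of $X$ and $Y$ in spectral norm. When Step 2 succeeds,
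$$\begin{aligned}\mathrm{tr}[X^\top WY]&\ge\mathrm{tr}[X_1^\top WY_1]-3\delta\|W\|_{(p)}\\&=(1-\delta)\|B^\top P\|_*-3\delta\|W\|_{(p)}\\&\ge\big((1-\delta)^3-3\delta\big)\|W\|_{(p)}\\&\ge(1-\epsilon)\|W\|_{(p)},\end{aligned}$$
where the first step uses Fact 3.3, the second step uses the identities above, and the third step uses $\|B^\top P\|_*\ge\mathrm{tr}[P^\top BQ]=\|BQ\|_*$. The success probability is at least $0.89$. $\square$
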